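# Regret in Discounted-Sum Games as the Discount Factor Tends to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of the minimal regret of a discounted-sum game on a finite arena, with deterministic strategies, when the discount factor $\lambda$ tends to $1$. We prove that $(1-\lambda)$ times the regret converges, whether the environment uses arbitrary, positional or word strategies. The limit need not be the mean-payoff regret. Against arbitrary strategies it lies between $1/2$ and $1$ times that regret, and against positional strategies between $1/e$ and $1$ times it. These constants are optimal. Against word strategies the limit can exceed the lim inf mean-payoff regret, and comparing it with a threshold is undecidable. The convergence proof also applies to the worst-case value of games with partial observation.

## 1 Introduction

Games on weighted graphs model a controller (Eve) that interacts with an environment (Adam). Two standard payoffs for such games, the discounted sum and the mean payoff, are linked by a classical fact. As the discount factor $\lambda$ tends to $1$, the discounted value multiplied by $1-\lambda$ converges to the mean-payoff value [15].

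If Adam is not assumed to be hostile, Eve may prefer to minimize her *regret*: the amount by which she falls short of her best response to his strategy. Regret has been studied for both payoffs. Does the link survive? That is, does the normalized discounted regret converge, and is its limit the mean-payoff regret? A small example answers the second question.

**Example 1 (Waiting).** Take the arena of [11, Figure 1] with $M=2$. At $v_I$, Eve can *exit* and receive $1$ in every round, or *try* by moving to $v$ with weight $0$. At $v$, Adam either returns to $v_I$ with weight $0$, or *helps*, so that she receives $2$ in every round.

Suppose Adam never helps. If Eve never exits, she regrets not having done so. If she exits, he might have helped on the next try. Her minimal mean-payoff regret is therefore $1$.

With discounting, let her try $i$ times and then exit, and put $z=\lambda^{2i}$. Her normalized regret is $\max\{1-z,(2\lambda-1)z\}$. If $i$ is chosen so that $z\to1/2$, this tends to $1/2$. Eve hedges by dividing the discounted time between two behaviours. Her strategy must depend on $\lambda$, since every fixed strategy has regret at least $1-o(1)$.

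**Previous works.** Filiot, Le Gall and Raskin [8] studied regret on game graphs. Hunter, Pérez and Raskin considered three classes of strategies for Adam (arbitrary, positional and word), first for mean payoff [10] and then for discounted sum [11]. Cadilhac, Pérez and van den Bogaard [4] improved the algorithm for arbitrary strategies when $\lambda$ is part of the input. To our knowledge, the limit $\lambda\to1$ has not been studied.

**Contributions.** Our main result is that the limit $R_\infty$ exists for all three classes (Theorem 1). It is also the limit of the average regret over $n$ rounds. The difficult case is that of word strategies, where the differences between runs give an unbounded state space. We handle it with a convergence theorem for games with max-plus registers (Theorem 2). We then compare $R_\infty$ with the mean-payoff regret $R_{\rm mp}$.

| | Any strategy (Thm. 3) | Positional strategies (Thm. 4) | Word strategies (Thm. 5) |
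|---|---|---|---|
| $R_\infty\le R_{\rm mp}$ | yes, tight | yes, tight | can fail |
| best $c$ with $R_\infty\ge cR_{\rm mp}$ | $1/2$ | $1/e$ | left open |

Against word strategies, comparing $R_\infty$ with a threshold is undecidable. Our convergence proof uses compactness and gives no rate.

**Other related works.** The discounted values of finite stochastic games converge because they are semialgebraic in $\lambda$ [3]. With a hidden state, convergence can fail [14]. Corollary 1 shows that it does not fail for worst-case values under deterministic strategies.

Colcombet and Daviaud [5] approximate normalized products of tropical matrices chosen by one player. Akian, Gaubert and Marchesini [1] prove, starting from subadditivity, that two-player escape-rate games have a uniform value. Example 1 shows that regret has no such uniform value.

Our proof borrows from the theory of Hamilton–Jacobi equations. It derives convergence from a comparison principle [2], and proves that principle by doubling variables and blowing up [13, 9]. No result from that theory is assumed.

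**Structure of the paper.** Section 2 fixes notation. Section 3 proves convergence, with the proof of Theorem 2 given in Appendix A. Sections 4, 5 and 6 treat arbitrary, positional and word strategies.

## 2 Preliminaries

A *weighted arena* $G=(V,V_\exists,E,w,v_I)$ is a finite graph with rational edge weights in which every vertex has a successor. Plays start at $v_I$. Eve chooses the successor at vertices of $V_\exists$, and Adam at the others. All strategies are deterministic. A strategy is *positional* if it depends only on the current vertex. For a positional strategy $\tau$ of Adam, $G\times\tau$ is $G$ without the edges that contradict $\tau$. A *trap* is a vertex, or state, that can only loop.

As in [11], games against *word strategies* are played on a weighted automaton. We assume it is total: every state has a transition on every letter. Adam fixes an infinite word, and Eve chooses a transition after each letter is revealed.

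**Regret.** Given a payoff $\mathrm{Val}$ and a class of permitted strategies $\tau$ for Adam, the regret of the game is
$$\inf_\sigma\sup_\tau\Big(\sup_{\sigma'}\mathrm{Val}(\sigma',\tau)-\mathrm{Val}(\sigma,\tau)\Big).$$
For a summable sequence $\theta\ge0$, let $R(\theta)$ be the regret for the payoff $\sum_i\theta_iw_i$, where $w_0,w_1,\dots$ are the weights along the play. We write:

- $R_\lambda$ when $\theta_i=(1-\lambda)\lambda^i$, which is $1-\lambda$ times the regret of [11];
- $\bar R_n$ when $\theta_i=1/n$ for $i<n$ and $\theta_i=0$ afterwards;
- $R_{\rm mp}$ for the regret with payoff $\mathrm{MP}=\liminf_n\frac1n\sum_{i<n}w_i$.

These quantities scale with the weights, so in general arguments we assume $|w|\le1$. Then
$$|R(\theta)-R(\theta')|\le2\|\theta-\theta'\|_1.\tag{1}$$

A *rival* of a play or prefix $\pi$ is a play or prefix $\pi'$ of the same length such that some permitted strategy of Adam is consistent with both. By exchanging suprema, the regret of $\sigma$ is the supremum of $\mathrm{Val}(\pi')-\mathrm{Val}(\pi)$ over all $\pi$ consistent with $\sigma$ and all rivals $\pi'$ of $\pi$.

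**Mean payoff.** Let $c(v)$ be the largest mean weight of a cycle reachable from $v$. This is the best mean payoff from $v$. By removing cycles, the heaviest path of $n$ edges from $v$ weighs $nc(v)+O(1)$. In Sections 2, 4 and 5, implicit constants depend only on the arena.

**Lemma 1 (from [7]).** *Every arena has a mean-payoff value $\nu$, and both players have positional optimal strategies. Under Eve's, every segment of $n$ edges of a play weighs at least $n\nu-O(1)$. Under Adam's, it weighs at most $n\nu+O(1)$.*

## 3 Existence of the limit regret

This section proves the following result.

**Theorem 1.** *Against arbitrary, positional or word strategies of Adam, $\lim_{\lambda\to1}R_\lambda$ and $\lim_{n\to\infty}\bar R_n$ exist and are equal.*

We denote the common limit by $R_\infty$.

**Register games.** A *register game with $k$ blocks* has finitely many control states, each owned by Eve or Adam. Each control state has a finite set of registers, partitioned into nonempty blocks numbered $1,\dots,k$, and a finite nonempty set of moves. Our applications use one block. Further blocks arise in the appendix.

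A move $\mu$ from $p$ to $p'$ gives each register $j$ of $p'$ a nonempty set of *sources*. These are registers $i$ of $p$ with the same block number as $j$, each with a constant $c_{ij}\in[-1,1]$.

A *configuration* $x=(p,y,t)$ consists of a control state, real register values $y$ and a real time $t$. With *step* $h\ge0$, the move $\mu$ leads to
$$\mu_h(x)=(p',y',t+h),\qquad y'_j=\max_{i\text{ source of }j}(y_i+hc_{ij}).$$
For a function $F$ on configurations, let $T_hF(x)$ be the minimum of $F(\mu_h(x))$ over the moves $\mu$ if Eve owns $p$, and the maximum otherwise.

"Lipschitz" refers to the sup norm in $(y,t)$, separately for each control state. A function $f$ is *stable* if it is Lipschitz, does not depend on $t$, and satisfies $T_0f=f$.

**Theorem 2.** *Let $f$ be a stable function of a register game, and let $a\ge0$. Then $T_h^nf$ converges locally uniformly, to a function $S_af$, as $h\to0$ and $nh\to a$.*

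Limits along subsequences exist by compactness. The difficulty is to exclude that Eve does well for some step sizes and Adam for others. We use a downward induction on the number of distinct register values. Its key step, Lemma 7, transfers a player's guarantee from one sequence of step sizes to step $1$. The two players' guarantees can then be played against each other.

We record some consequences. The operator $T_h$ preserves Lipschitz constants and does not increase uniform distances. Also, $|T_hF-T_0F|\le Lh$ for $L$-Lipschitz $F$. For a stable $L$-Lipschitz $f$ this gives
$$|T_h^{n+1}f-T_h^nf|\le Lh.\tag{2}$$
Hence $S_af$ is stable, and is continuous in $a$. On a ball, $T_h^nF$ depends only on the values of $F$ on a ball whose radius is larger by $nh$. So if $h_j\to0$ and $n_jh_j\to a_j$ for each $j$, then
$$T_{h_1}^{n_1}\cdots T_{h_K}^{n_K}f\ \longrightarrow\ S_{a_1}\cdots S_{a_K}f=S_{a_1+\dots+a_K}f.\tag{3}$$
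The equality follows by taking all $h_j$ equal.

**From regret to registers.** We store the best rivals of the current prefix in registers.

**Lemma 2.** *For each game and each of the three classes, there are a register game, a stable $f$ and a configuration $o$ such that*
$$R(\theta)=T_{\theta_0}^2\cdots T_{\theta_{n-1}}^2f(o)$$
*whenever $\theta_i=0$ for all $i\ge n$.*

*Proof.* We assign *types* to the rivals $\pi'$ of the current prefix $\pi$.

- Against arbitrary strategies, $\pi'\ne\pi$ is a rival exactly when the two part at a vertex of Eve. Its type is its last vertex.
- Against positional strategies, $\pi'$ has type $(\tau,v)$ if it ends in $v$ and $\tau$ is consistent with both $\pi$ and $\pi'$.
- Against word strategies, the rivals are the runs on the word read so far. The type of a run is its last state.

The control state holds the last vertex of $\pi$ and the set of types that occur. Register $0$ holds the payoff of $\pi$. Each occurring type has a register holding the best payoff of a rival of that type. In $o$, all registers are $0$.

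A round consists of two moves. First, Adam chooses a letter or an edge, or passes if the vertex is Eve's. His choice is stored in the control state and the registers are copied. In the positional case he must follow some $\tau$ that occurs in a type, and the registers of the strategies he contradicts are deleted.

Second, Eve chooses a transition or an edge, or confirms Adam's edge, and the registers are updated. Every new rival extends $\pi$ or a rival that has a type. The allowed extensions and their types depend only on the old type, the control state and the choices in this round. So the update has the required form.

Put $f=\max_iy_i-y_0$. The formula for $R(\theta)$ follows by backward induction.

With step $0$, no move changes $y_0$ or creates a new value. The largest value can disappear only through a deletion, which Adam can avoid. Hence $T_0f=f$. ∎

*Proof of Theorem 1.* By Lemma 2 and Theorem 2, $\bar R_n\to S_2f(o)$.

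Fix $\eta>0$ and $K\in\mathbb N$. Let $\theta_i=(1-\lambda)\lambda^i$ and $m=\lfloor\eta/(1-\lambda)\rfloor$, so that $\lambda^m\to e^{-\eta}$. Obtain $\theta'$ by averaging $\theta$ on each of the first $K$ intervals of length $m$ and setting it to $0$ afterwards. Then
$$\|\theta-\theta'\|_1\le\lambda^{-m}-1+\lambda^{Km}\ \longrightarrow\ e^\eta-1+e^{-K\eta}.$$
By (3), $R(\theta')\to S_{2(1-e^{-K\eta})}f(o)$. Apply (1), let $K\to\infty$, and then let $\eta\to0$. This gives $R_\lambda\to S_2f(o)$. ∎

**Partial observation.** Consider a finite total weighted automaton whose states are partitioned into observations. Now Eve chooses the letters and Adam chooses the transitions. Eve sees only the observations, and maximizes her worst-case payoff over deterministic strategies.

**Corollary 1.** *The normalized discounted value of such a game converges as $\lambda\to1$. The $n$-round average value has the same limit.*

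*Proof.* Keep one register for each state compatible with the history, holding the largest negated payoff of a compatible path to it. In each round Eve chooses a letter and Adam chooses a possible next observation. The function $f=\max_iy_i$ is stable, since by totality Adam can retain the largest value. The formula of Lemma 2 now gives the negated value, and the proof of Theorem 1 applies. ∎

## 4 Limit regret against all strategies of Adam

Here we show that Example 1 is extremal.

**Theorem 3.** *Against all strategies of Adam, $\frac12R_{\rm mp}\le R_\infty\le R_{\rm mp}$. Both bounds are attained with $R_{\rm mp}>0$.*

We record the best alternative seen so far, an idea from [8, 10]. Call an edge $(u,v)$ *branching* if $u\in V_\exists$ has another successor. In that case put
$$\mathrm{alt}(u,v)=\max\{c(v'):(u,v')\in E,\ v'\ne v\}.$$
For other edges put $\mathrm{alt}=-1$. If a prefix $\pi$ of $n$ edges takes a branching edge $(u,v)$ at position $i$, the best rival that parts there outweighs $\pi$ by
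$$(n-i)\,\mathrm{alt}(u,v)-w(\pi[i..n])+O(1).\tag{4}$$

Let $G'$ be $G$ extended with the running maximum $\beta$ of $\mathrm{alt}$, initially $-1$. Subtract the updated $\beta$ from each weight. Along a play $\pi$, the value $\beta$ stabilizes at some $\beta(\pi)$. The best rival of $\pi$ has mean payoff $\max\{\mathrm{MP}(\pi),\beta(\pi)\}$. Hence $R_{\rm mp}=\max\{0,-\nu\}$, where $\nu$ is the value of $G'$.

**Upper bound.** Let Eve use her optimal strategy in $G'$. From a branching edge $(u,v)$ onwards we have $\beta\ge\mathrm{alt}(u,v)$. By Lemma 1, (4) is at most $-\nu(n-i)+O(1)\le nR_{\rm mp}+O(1)$. Thus $R_\infty\le R_{\rm mp}$.

**Lower bound.** Suppose $R:=R_{\rm mp}>0$. Let $\pi$ be the outcome of any strategy of Eve against Adam's optimal positional strategy in $G'$. We bound her regret for the sum of the first $n$ weights.

Within $O(1)$ steps, $\pi$ closes a simple cycle $C$ of $G'$, on which $\beta$ has a constant value $\beta_1$. The mean of $w$ on $C$ is at most $\beta_1-R$, so $\beta_1>-1$. Thus $\beta_1$ comes from an early branching edge, and some rival weighs at least $n\beta_1-O(1)$.

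If $\pi$ stays on $C$ until time $n$, the regret is at least $nR-O(1)$. Otherwise it first leaves $C$ at some position $m$. Since Adam plays positionally, it does so because Eve takes an edge $(u,v')$ instead of the edge $(u,v)$ of $C$. Therefore
$$c(v')\le\mathrm{alt}(u,v)\le\beta_1.$$
So $\pi$ weighs at most $m(\beta_1-R)+(n-m)\beta_1+O(1)$, and the regret is at least $mR-O(1)$.

All later edges have $\mathrm{alt}\le c(v')\le\beta_1$. From position $m$ onwards, $\beta$ therefore equals $\beta_2=\max\{\beta_1,\mathrm{alt}(u,v')\}$, and $\pi[m..n]$ weighs at most $(n-m)(\beta_2-R)+O(1)$. If $\beta_2=\beta_1$, the early rival gives regret at least $nR-O(1)$. Otherwise (4) at position $m$ gives regret at least $(n-m)R-O(1)$.

In every case the regret is at least $nR/2-O(1)$.

**Tightness.** Example 1 attains the lower bound. For the upper bound, let Eve choose once between two vertices of Adam, each leading to traps of weights $0$ and $1$. Then $R_\infty=R_{\rm mp}=1$. ∎

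## 5 Limit regret against positional strategies of Adam

Against a positional Adam, Eve can hedge again each time she learns one of his choices. This gains her more, but still only a constant factor.

**Theorem 4.** *Against positional strategies of Adam, $\frac1eR_{\rm mp}\le R_\infty\le R_{\rm mp}$. Neither constant can be improved.*

Let $c_\tau$ be $c(v_I)$ computed in $G\times\tau$. Following [10], let $G'$ extend $G$ with the set $\Theta$ of positional strategies consistent with the history. Adam must keep $\Theta$ nonempty. Subtract $\beta(\Theta)=\max_{\tau\in\Theta}c_\tau$ from each weight. Since $\Theta$ stabilizes along every play, $G'$ has value $-R_{\rm mp}$.

**Upper bound.** Let Eve play optimally in $G'$. After $n$ rounds, the best rival weighs $n\beta(\Theta)+O(1)$ for the current $\Theta$. As $\beta$ never increases, Lemma 1 shows that her own prefix weighs at least $n\beta(\Theta)-nR_{\rm mp}-O(1)$.

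**Lower bound.** Suppose $R:=R_{\rm mp}>0$. Let $\sigma$ have $n$-round average regret $r$, and let $\pi$ be its outcome against Adam's optimal strategy in $G'$.

Cut the first $n$ rounds into $k\le|V|+1$ segments on which $\Theta$ is constant. Let segment $j$ have length $t_jn$ and set $\Theta_j$, and put $\beta_j=\beta(\Theta_j)$. Up to $O(1)$, its weight is at most $t_jn(\beta_j-R)$ by Lemma 1. It is also at most $t_jn\beta_k$, since the whole prefix is a path of $G\times\tau$ for any $\tau\in\Theta_k$. Put
$$x_j=\min\{1,(\beta_j-\beta_k)/R\}.$$
These numbers are nonincreasing and lie in $[0,1]$. Segment $j$ weighs at most $t_jn(\beta_k+R(x_j-1))+O(1)$.

Fix $i$, and choose $\tau\in\Theta_i$ with $c_\tau=\beta_i\ge\beta_k+Rx_i$. The outcome of $\sigma$ against $\tau$ follows $\pi$ through segment $i$, except possibly for the last edge. Afterwards it earns at most $\beta_i$ per round, up to $O(1)$ in total. The best response earns $n\beta_i-O(1)$. Hence
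$$r+O(1/n)\ge R\sum_{j\le i}t_j(1+x_i-x_j).$$
Given $s\in[0,1]$, take the last $i$ with $x_i\ge s$. We obtain
$$r+O(1/n)\ge R\sum_{j:\,x_j\ge s}t_j(1+s-x_j),$$
which also holds if there is no such $i$.

As in the analysis of ski rental [12], we average against an exponential distribution. Give $s=0$ mass $1/e$, and use the density $e^{s-1}$ on $(0,1]$. For every $x\in[0,1]$,
$$\frac{1-x}{e}+\int_0^x(1+s-x)e^{s-1}\,ds=\frac1e.$$
Since $\sum_jt_j=1$, we get $r\ge R/e-O(1/n)$.

**Tightness.** The last arena of Section 4 again attains the upper bound.

For the lower bound, fix $k\ge1$. For $0\le j<k$, Eve's vertex $u_j$ has a loop of weight $-j/k$ and an edge to Adam's vertex $a_j$. From $a_j$, Adam either *offers* a trap of weight $1-j/k$ or moves to $u_{j+1}$. The vertex $u_k$ is a trap of weight $-1$. Other weights are $0$, and the play starts at $u_0$.

If $\tau$ first offers at $a_i$, with $i=k$ if it never does, then $c_\tau=1-i/k$. Against the strategy that never offers, Eve stays forever at some $u_j$. The outcome is the same against a strategy with $i=j$, and her regret is then $1$. Staying at $u_0$ guarantees regret at most $1$, so $R_{\rm mp}=1$.

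Now put $F_j=(1+1/k)^{j-k}$ for $0\le j\le k$, put $F_{-1}=0$, and let $t_j=F_j-F_{j-1}$. In the $n$-round game, let Eve loop $\lfloor t_jn\rfloor$ times at $u_j$ before moving on. Against a first offer at $a_i$, her average regret tends to
$$r_i=\sum_{j\le i}t_j\Big(1-\frac{i-j}{k}\Big).$$
For $i\ge1$ we have $r_i-r_{i-1}=t_i-F_{i-1}/k=0$. So $R_\infty\le r_0=(1+1/k)^{-k}$, which tends to $1/e$. ∎

## 6 Limit regret against word strategies of Adam

For word strategies, the upper bound of the previous two sections fails, and the limit is undecidable.

**Theorem 5.** *Against word strategies of Adam, there is an automaton with $R_\infty>R_{\rm mp}$. It is undecidable whether a given automaton satisfies $R_\infty\ge3$.*

Let $\mathcal B$ be a total automaton with weights in $[-1,1]$ and at least two letters, one of which we call $\#$. Let $\mathcal B(z)$ be the largest weight of a path labelled $z$, starting anywhere. By subadditivity,
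$$\kappa(\mathcal B)=\lim_N\ \min_{|z|=N}\mathcal B(z)/N$$
exists. We build an automaton with $R_\infty=3+\kappa(\mathcal B)$.

**Construction.** We begin with the initial gadget of [11]. Write $\bot_c$ for a trap of weight $c$. Unspecified weights are $0$.

- From the initial state, every letter leads to both $q_l$ and $q_r$.
- From $q_l$, the letter $\#$ leads to $\bot_0$. Other letters lead to every state of a copy of $\mathcal B$ whose weights are increased by $3$.
- From $q_r$, the letter $\#$ leads to $\bot_5$. Other letters lead to every *guess state* $g_a$, one for each letter $a$.
- From $g_a$, the letter $a$ leads to every guess state. Other letters lead to $\bot_2$, with weight $2$.

Consider the total weight of $N+2$ rounds. If Eve goes to $q_l$, the letter $\#$ gives her regret $5N$. If she goes to $q_r$, it gives her regret $0$. After any other second letter and a remaining word $x$, the best run weighs $3N+\mathcal B(x)$, since runs through guess states weigh at most $2N$.

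Let $z$ be the word of length $N$ that Eve guesses when all her guesses come true. If $x=z$, her regret is $3N+\mathcal B(z)\le4N$. If $x$ first differs from $z$ with $m$ letters still to be read, she earns $2m$. By totality $\mathcal B(x)\le\mathcal B(z)+2m$, so her regret is no larger. The minimal regret is thus $3N+\min_z\mathcal B(z)$, which gives $R_\infty=3+\kappa(\mathcal B)$.

**Exceeding the mean-payoff regret.** Let $\mathcal B$ have two letters, two states, and only loops. One state gives the letters weights $1,-1$, and the other gives them $-1,1$. Then $\kappa(\mathcal B)=0$ and $R_\infty=3$.

For mean payoff, let Eve go to $q_r$ and guess a word in which each letter has lower density $0$. If the second letter is $\#$, she has no regret. If Adam follows her word, she earns $0$ and every run has mean payoff at most $2$. If he deviates, she earns $2$ and no run exceeds $4$. So $R_{\rm mp}\le2$.

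**Undecidability.** Let $\mathcal B_0$ be an automaton with three letters and weights in $\{-1,0,1\}$, not necessarily total. Put $\mathcal B_0(z)=-\infty$ if no path is labelled $z$. It is undecidable whether $\mathcal B_0(z)\ge0$ for all nonempty $z$ [6, Theorem 2].

Obtain $\mathcal B$ by sending the missing transitions, with weight $-1$, to a trap of weight $-1$. If the property holds, then $\kappa(\mathcal B)\ge0$. If $\mathcal B_0(z)<0$, then a path labelled $z^j$ earns at most $-1$ on every copy of $z$, except possibly the one in which it enters the trap. So $\kappa(\mathcal B)<0$. The property is therefore equivalent to $R_\infty\ge3$. ∎

## A Missing proofs from Section 3

### A.1 Potentials

Let $X$ be the set of configurations. Let $\|x\|$ be the sup norm of $(y,t)$, and put $B_r=\{x:\|x\|<r\}$. An *origin* is a configuration of norm $0$. For $s>0$, the configuration $sx$ is obtained by multiplying $y$ and $t$ by $s$. In a game with $k$ blocks and for $b\in\mathbb R^{k+1}$, the *translate* $x+b$ adds $b_0$ to the time and $b_i$ to all registers of block $i$.

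Each map $\mu_h$ is nonexpansive, and
$$\|\mu_h(x)\|\le\|x\|+h,\qquad \mu_{sh}(sx)=s\mu_h(x),\qquad \mu_h(x+b)=\mu_h(x)+b.$$
The *spread* $\rho(x)=\min_b\|x+b\|$ therefore grows by at most $h$ in one move.

The *rank* of $x$ is the number of distinct pairs (block, value) among its registers. It is at least $k$, with equality exactly when $\rho(x)=0$. A move with step $0$ creates no new pair.

A Lipschitz function $U:X\to\mathbb R$ is a *potential for Eve* on an open set $O$ if there are positive $h_j\to0$ and functions $F_j\to U$, converging locally uniformly on $X$, such that on each compact subset of $O$
$$T_{h_j}F_j\le F_j\quad\text{for all large }j.$$
This inequality says that Eve can keep $F_j$ from increasing. We call $(h_j,F_j)$ *witnesses*. Passing to the limit gives $T_0U\le U$ on $O$.

*Potentials for Adam* are defined with $\ge$. Exchanging the owners and negating the functions swaps the two notions.

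**Lemma 3.** *Let $U$ be a potential for Eve on $O$.*

1. *$U(\cdot+b)+c$ is a potential on $O-b$, and $U^{[s]}(x):=U(sx)/s$ is one on $O/s$.*
2. *If $\varphi$ is Lipschitz and nondecreasing, then $U+\varphi(\|x\|-t)$ is a potential on $O$.*
3. *If $O=X$, a minimum of finitely many functions $U(\cdot+b)+c$ is a potential on $X$.*
4. *A Lipschitz, locally uniform limit of potentials for Eve on balls whose radii tend to infinity is a potential on $X$.*

*Proof.* For (1), transform the witnesses. Rescaling replaces $h_j$ by $h_j/s$. For (2), no move increases $\|x\|-t$. For (3), translates share the same $h_j$, and $T_h$ is monotone. For (4), take a diagonal sequence of witnesses. ∎

### A.2 The comparison principle

Fix $d$. From now on, all games have at most $d$ registers per control state. Consider the following statement about all such games.

> **C(k).** Let $U$ and $W$ be potentials on $O$ for Eve and Adam respectively, and let $r,\delta>0$. Suppose that $\Phi=W-U+\delta t$ attains its supremum over $B_r$, and that all maximizers lie in $O$. Then some maximizer has rank less than $k$.

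**Proposition 1.** *C(k) holds for every $k\ge1$.*

This is trivial for $k>d$, and we proceed by downward induction. We need four lemmas.

**Lemma 4.** *Assume C(k). Let $U,W$ be potentials for Eve and Adam on $O=\{W>U\}$. If $O$ is bounded and all its points have rank at least $k$, then $O$ is empty.*

*Proof.* Otherwise $\Delta=\max(W-U)>0$. Choose $B_r$ containing the closure of $O$, and $0<\delta<\Delta/(2r)$. Then $\Phi>\Delta/2$ somewhere in $O$, while $\Phi<\Delta/2$ on $B_r\setminus O$. So the supremum is attained, and only in $O$. This contradicts C(k). ∎

**Lemma 5.** *Assume C(k). Let $g$ and $\chi\ge0$ be Lipschitz, where $\chi$ has bounded support and vanishes at all points of rank less than $k$. Then the equation*
$$D_h=\max\{g,\min\{g+\chi,\ T_hD_h\}\}$$
*has a unique solution for each $h>0$, and $D_h$ converges uniformly as $h\to0$.*

*Proof.* We have $D_h=g$ wherever $|t|$ is large, and each move adds $h$ to $t$. So iterating the right-hand side from $g$ reaches the unique solution in finitely many steps. The iteration preserves a common Lipschitz constant of $g$ and $g+\chi$. The equation also gives
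$$D_h<g+\chi\ \Rightarrow\ T_hD_h\le D_h,\qquad D_h>g\ \Rightarrow\ T_hD_h\ge D_h.\tag{5}$$
By the Arzelà–Ascoli theorem, it suffices to compare two subsequential limits $U$ and $W$. On $O=\{W>U\}$ we have $g\le U<W\le g+\chi$, so $\chi>0$ there. By (5), $U$ is a potential for Eve on $O$ and $W$ is one for Adam. Lemma 4 gives $W\le U$, and symmetry gives equality. ∎

The next lemma zooms in on a maximizer, turning its groups of equal registers into blocks.

**Lemma 6.** *In the setting of C(k), suppose the least rank of a maximizer is $k$. Then there is a game with $k$ blocks with the following properties. Its control states are maximizers $z$ of rank $k$. The registers of $z$ are grouped into blocks by their pair (block, value). The functions*
$$U'(z,y,t)=U(z+(y,t))-U(z),\qquad W'(z,y,t)=W(z+(y,t))-W(z),$$
*where the addition is coordinatewise, are potentials for Eve and Adam on some ball $B_{r'}$.*

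*Proof.* Call a move $\mu$ from a maximizer $z$ *tight* if $U(\mu_0z)=U(z)$ and $W(\mu_0z)=W(z)$. Then $\mu_0z$ is also a maximizer.

Start from one maximizer of rank $k$, and let $Z$ be the finite set reachable by tight moves with step $0$. By minimality of $k$, all points of $Z$ have the same $k$ pairs. Take $Z$ as the set of control states, with the same owners, and keep only the tight moves. For a register $j$ of $\mu_0z$, keep only the sources whose value in $z$ equals that of $j$. For small $y$ and $h$, the other sources cannot attain the maximum. So near $Z$, the new moves reproduce the tight moves.

It remains to check that the other moves can be removed. Suppose Eve owns $z$. Since $T_0W(z)\ge W(z)$ and $z$ is a maximizer, every move satisfies
$$U(\mu_0z)-U(z)\ \ge\ W(\mu_0z)-W(z)\ \ge\ 0.$$
So every non-tight move strictly increases $U$. As $T_0U(z)\le U(z)$, a tight move exists. Near $z$ and for large $j$, non-tight moves also strictly increase Eve's witness $F_j$. Removing them therefore preserves her inequality. Removing moves of Eve always preserves Adam's inequality. The case where Adam owns $z$ is symmetric. ∎

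The main step transfers a potential to step $1$.

**Lemma 7.** *Assume C(k+1). In a game with $k$ blocks, let $u$ be a potential for Eve on $X$. Suppose that $u$ vanishes at all origins, and that $u(x+b)=u(x)+\ell(b)$ for a linear function $\ell$. Then for every $\varepsilon>0$ and every origin $x_0$, Eve has a strategy in the game with step $1$ that ensures $u(x_n)\le\varepsilon n+O(1)$ for all $n$.*

*Proof.* Let $u$ be $L$-Lipschitz, and assume $\varepsilon<1$. Every $u^{[s]}$ satisfies the same hypotheses, with the same $L$ and $\ell$. We claim that
$$|u^{[s]}(x)-u^{[s']}(x)|\le2L\rho(x)\min\{1,|\ln(s/s')|\}.\tag{6}$$
The left side is invariant under translation, so assume $\|x\|=\rho(x)$. For $s'<s$, it is at most
$$\frac{|u(sx)-u(s'x)|}{s}+|u(s'x)|\Big(\frac1{s'}-\frac1s\Big)\le2L\|x\|\Big(1-\frac{s'}s\Big),$$
which gives (6).

Eve will play in phases of two kinds. Translating a phase changes $u^{[s]}$ by a constant, so we may assume that a phase starts at a point $x$ with $\|x\|=\rho(x)$.

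*Far phases.* Put $\chi=\min\{1,2\rho,(3-\|x\|)^+\}$. It vanishes at points of rank $k$, and equals $1$ on $A=\{\|x\|\le2,\ \rho\ge1/2\}$. Let $D_h^s$ be the solution given by Lemma 5 for $g=u^{[s]}$.

Let $(h_j,F_j)$ be witnesses for $g$, and put $\eta_j=\sup_{B_4}|F_j-g|$. For large $j$, backward induction on $t$ gives $D_{h_j}^s\le F_j+\eta_j$ on $B_4$. Since $D^s_h\ge g$, with equality outside $B_3$, we get $D_{h_j}^s\to g$. By Lemma 5, $D_h^s\to u^{[s]}$ along *all* $h\to0$.

This convergence is uniform in $s$. Indeed, the family $u^{[s]}$ is totally bounded on $B_4$. For $h\le1$, changing $g$ by at most $\eta$ on $B_4$ changes $D_h$ there by at most $\eta$.

So there is $P_0$ such that $D_{1/r}^s\le u^{[s]}+\varepsilon$ for all $r\ge P_0$ and all $s$. By (5), Eve can keep $D_{1/r}^s$ from increasing on $A$.

Now let $\rho(x)=r\ge P_0$. A far phase from $x$ ends as soon as at least $r$ moves have been made or the spread is at most $r/2$. Dividing by $r$ gives a play with step $1/r$, all of whose moves start in $A$. Using $D_{1/r}^{sr}$, Eve ensures that $u^{[s]}$ stays at most $u^{[s]}(x)+\varepsilon r$ throughout the phase. She can do this for any $s$ she chooses.

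*Near phases.* Choose a witness $(h_j,F_j)$ for $u$ such that $P=1/h_j\ge\max\{P_0,1\}$, and such that $|F_j-u|\le\varepsilon$ and $T_{h_j}F_j\le F_j$ on $B_6$.

A near phase starts at a point $x$ with $\rho(x)\le2P$ and lasts $\lceil2P\rceil$ moves. After division by $P$, it stays in $B_6$. Using $F_j$, Eve ensures that $u^{[1/P]}$ stays at most $u^{[1/P]}(x)+2\varepsilon P$.

*Combining the phases.* Near phases require the scale $1/P$, while the conclusion concerns the scale $1$. We interpolate slowly between the two:
$$s(r)=\min\Big\{1,\ \tfrac1P\max\{1,\tfrac r{2P}\}^{\varepsilon}\Big\}.$$
Let $r_i$ be the maximum of $P$ and the spread at the start of phase $i$. If $r_i\le2P$, Eve plays a near phase. Otherwise she plays a far phase with $s=s(r_i)$. In both cases $u^{[s(r_i)]}$ rises by at most $2\varepsilon r_i$ during the phase.

The length $n_i$ of phase $i$ satisfies $1\le n_i\le3r_i$, so $r_{i+1}\le r_i+n_i\le4r_i$. By (6), the change of scale after the phase costs at most
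$$2L\varepsilon\,r_{i+1}|\ln(r_{i+1}/r_i)|\le12L\varepsilon r_i,$$
because $q|\ln q|\le6$ for $0<q\le4$.

Either $n_i\ge r_i$, or the phase is far and $r_{i+1}\le r_i/2$. In both cases $r_{i+1}\le r_i/2+2n_i$. If time $n$ falls in phase $I$, summing these inequalities gives $\sum_{i\le I}r_i\le2P+4n$. Hence
$$u^{[s(r_I)]}(x_n)\le(2+12L)\,\varepsilon\,(2P+4n).$$
If $s(r_I)=1$, the left side is $u(x_n)$. Otherwise $r_I<2P^{1+1/\varepsilon}$. Then $\rho(x_n)\le4r_I$ is bounded, and by (6) the left side differs from $u(x_n)$ by $O(1)$. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Proposition 1.* Assume that C(k+1) holds and C(k) fails. In a counterexample, the least rank of a maximizer is then $k$. By Lemma 6 we may assume that:

- the game has $k$ blocks;
- $U$ and $W$ are potentials on a ball $B_r$ and vanish at the origins;
- $W-U+\delta t\le0$ on $B_r$.

Put $\gamma=\delta/2$ and add $\gamma(\|x\|-t)$ to $U$, as Lemma 3(2) allows. Now $W-U+\gamma t\le-\gamma\|x\|$ on $B_r$.

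*Doubling.* Let $L$ be a Lipschitz constant of $W$, and let $|b|$ be the Euclidean norm. On $B_{r/2}\times\mathbb R^{k+1}$ consider
$$\Psi(x,b)=W(x+b)-U(x)+\gamma t(x)-M|b|^2\ \le\ -\gamma\|x\|+L|b|-M|b|^2.$$
It vanishes when $x$ is an origin and $b=0$. Wherever $\Psi\ge0$, we have $|b|\le L/M$ and $\|x\|\le L^2/(\gamma M)$. So for large $M$, it attains its maximum at some $(x^*,b^*)$ with $|b^*|<r/2$.

Apply C(k+1) to $U$ and $W(\cdot+b^*)$ on $B_{r/2}$. Some maximizer of $\Psi(\cdot,b^*)$ has rank $k$, which is the least possible rank. Apply Lemma 6 again. This time the blocks do not change. For every new control state $z$, the pair $(z,b^*)$ maximizes $\Psi$. So for small $x$ and all $b$,
$$W'(x+b)-U'(x)+\gamma t(x)\le\ell(b)+M|b|^2,\qquad\ell(b)=2M\langle b^*,b\rangle.$$

*Blowing up.* Along a common sequence $s\to0$, the functions $U'^{[s]}$ and $W'^{[s]}$ converge locally uniformly to functions $U^0$ and $W^0$. By Lemma 3, these are potentials on $X$. They vanish at the origins, and for all $x$ and $b$,
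$$W^0(x+b)-U^0(x)+\gamma t(x)\le\ell(b).\tag{7}$$
Define
$$u(x)=\inf_b\big(U^0(x+b)-\ell(b)-\gamma b_0\big),\qquad v(x)=\sup_{b'}\big(W^0(x+b')-\ell(b')\big).$$
Applying (7) at $x+b$ with the translation $b'-b$ gives
$$W^0+\gamma t\ \le\ v+\gamma t\ \le\ u\ \le\ U^0.$$
So $u$ and $v$ are finite and Lipschitz, and vanish at the origins. They satisfy $u(x+b)=u(x)+\ell(b)+\gamma b_0$ and $v(x+b)=v(x)+\ell(b)$.

The infimum defining $u$ can be taken over a countable dense set of $b$. It is then a locally uniform limit of finite minima. By Lemma 3, $u$ is a potential for Eve on $X$. In the same way, $v$ is one for Adam.

*Playing.* Apply Lemma 7 to $u$ and, with the players exchanged, to $-v$. Play the two strategies against each other from one origin. Since $t(x_n)=n$,
$$\gamma n\le u(x_n)-v(x_n)\le2\varepsilon n+O(1).$$
For $\varepsilon<\gamma/2$ this is a contradiction. ∎

### A.3 Proof of Theorem 2

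Let $f$ be stable and $L$-Lipschitz. Define
$$V_h(p,y,t)=T_h^nf(p,y),\qquad n=\max\{0,\lceil-t/h\rceil\}.$$
Then $T_hV_h=V_h$ where $t<0$, and $V_h=f$ where $t\ge0$. Inequality (2), whose proof did not use Theorem 2, gives
$$|V_h(x)-V_h(x')|\le2L\|x-x'\|+Lh$$
for configurations with the same control state.

So every sequence $h\to0$ has a subsequence along which $V_h$ converges locally uniformly to a Lipschitz function. Each such limit is a potential for both players on $\{t<0\}$. It is within $L|t|$ of $f$, and equals $f$ where $t\ge0$.

Let $U$ and $W$ be two such limits. For $c>0$ put
$$U_c=U+4L(\|x\|-t-c)^+.$$
By Lemma 3(2), this is a potential for Eve on $\{t<0\}$. Since $W-U\le2L|t|$, the set $\{W>U_c\}$ is contained in $\{t<0\}\cap B_{2c}$. By Proposition 1 and Lemma 4 with $k=1$, it is empty. Letting $c\to\infty$ gives $W\le U$, and symmetry gives $W=U$.

Thus $V_h$ converges locally uniformly as $h\to0$. Since $T_h^nf(p,y)=V_h(p,y,-nh)$, the theorem follows. ∎
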